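\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\ii{\mathbf{i}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}

\title{Innovations and Prediction of the Multivariate Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the innovation and prediction problems for the multivariate fractional Brownian motion. For any dimension, any Hurst exponents, and any correlation and asymmetry coefficients in the interior of the existence domain, we write the process as a causal and causally invertible transform of a Brownian motion. This is done both for a finite past and for an infinite past. The finite past requires a noncommutative Wiener--Hopf factorization, which we obtain from a matrix Gamma function and its reflection formula. This solution covers operator fractional Brownian motions, and gives a fundamental martingale, a Girsanov theorem and a parametrization free of existence constraints. For the infinite past we obtain the predictor and its error in closed form, and we identify the Granger causality graph of the process.
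\end{abstract}

\section{Introduction, main results}

Signals recorded at the nodes of a network, such as brain regions or financial markets, are often both fractal and mutually dependent. The basic Gaussian model for them is the multivariate fractional Brownian motion (mfBm) \cite{LPS09,ACLP13}, a special case of the operator fractional Brownian motion \cite{DP11}. Amblard and Coeurjolly \cite{AC11} showed how to estimate its Hurst exponents $H_i$, its scales $\sigma_i$, its correlations $\rho_{ij}$ and its asymmetry coefficients $\eta_{ij}$. Their motivation was to recover the network behind the measurements, and they asked what is gained by processing the components jointly. To know which component informs on the future of which other, and by how much, one needs the innovation of the process. This is a Brownian motion that carries, at each time, the same information as the observations.

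In dimension one the innovation is classical. It is given by Mandelbrot and Van Ness \cite{MVN68} for an infinite past, and by Molchan and Golosov \cite{MG69} for a record starting at time $0$. The prediction formulas \cite{GN96,NP00}, the Girsanov theorem \cite{NVV99} and much of the stochastic calculus for fBm \cite{DU99} rest on these representations, as do rough volatility forecasts \cite{GJR18}.

To our knowledge, neither representation was available for the general mfBm. The moving average of Didier and Pipiras \cite{DP11} uses the future of the driving noise. It is one-sided only for the so-called causal mfBm, in which $\eta_{ij}$ is a prescribed function of $\rho_{ij},H_i,H_j$ \cite{LPS09,ACLP13,AC11}. Even for that model we know of no innovation for a finite record. In particular, driving scalar Molchan--Golosov kernels of different exponents by correlated Brownian motions does not give a mfBm (see Section \ref{lamperti:ssec}). Kechagias and Pipiras \cite{KP15} construct one-sided time series with a prescribed phase at frequency zero, which is a different problem from factorizing a given process. The mfBm is now used for multivariate volatility \cite{DGP24,BYZ25}. Bibinger, Yu and Zhang \cite{BYZ25} forecast the time-reversible model by inverting the covariance matrix of the sample, and find that unequal exponents make joint forecasting profitable.

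Our main result, Theorem \ref{main:th}, is the Molchan--Golosov representation of every nondegenerate mfBm, and of every nondegenerate operator fBm. The kernel and the inverse kernel are given through a matrix version of Gauss's product for the Gamma function. They depend on a positive definite matrix $M$ and an antisymmetric matrix $N$. Every such pair gives a process with stationary increments, and every nondegenerate process comes from exactly one pair. The map from $(M,N)$ to the usual parameters is explicit. We invert it explicitly in dimension two and for equal exponents. In general we give the inverse as a limit of finite matrix computations, not in closed form.

For the infinite past everything is elementary and is governed by one real matrix $B$ (Propositions \ref{infinite:prop} and \ref{granger:prop}). Every nondegenerate mfBm turns out to be causal, provided the power law kernel is allowed to oscillate in $\log t$. The Granger causality graph is the support of the powers of $B$. The model called causal in the literature is exactly the one in which no component helps to predict another.

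Several ideas are borrowed. Factorizing the spectrum of the Lamperti transform is the method of Nuzman and Poor \cite{NP00} in dimension one. Solving a matrix difference equation by an infinite product, and pairing two solutions into a periodic matrix, goes back to Birkhoff \cite{Bir11}. Our difference equation was suggested by the Krein--de Branges theory of scalar power law spectra \cite{dB68,DvZ05,MP25}, although that theory is not used in the proofs. For the infinite past we use the classical device of factorizing a piecewise constant matrix function by a matrix power.

Section \ref{facts:sec} recalls the model and introduces the matrix Gamma function. Section \ref{rep:sec} states the representation theorem and its consequences for likelihoods. Section \ref{pred:sec} treats the infinite past and the causality graph, and Section \ref{ex:sec} works out examples. All proofs are collected in Section \ref{proofs:sec}.

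\section{Multivariate fBm, matrix Gamma function}\label{facts:sec}

Functions of matrices are defined by the holomorphic functional calculus, with principal branches for powers and logarithms. A scalar $s$ also stands for $sI$. We write $X^\top$, $\overline X$ and $X^*$ for the transpose, the conjugate and the adjoint, and $\ii=\sqrt{-1}$.

\subsection{Background on the mfBm}

Let $H$ be a real $p\times p$ matrix whose eigenvalues have real parts in $(0,1)$, and put $D=H-1/2$. An operator fBm with exponent $H$ is a proper centered Gaussian process $x$ in $\R^p$, continuous in law and with stationary increments, such that $x(c\,\cdot)$ and $c^Hx(\cdot)$ have the same law for all $c>0$. By \cite[Theorem 3.1]{DP11}, there is a positive semidefinite Hermitian matrix $Q$ such that
\begin{equation}\label{cov:eq}
\E[x(t)x(t')^\top]=\frac1{2\pi}\int_\R\frac{(e^{\ii\omega t}-1)(e^{-\ii\omega t'}-1)}{\omega^2}S(\omega)\dd\omega,
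\qquad S(\omega)=\overline{S(-\omega)}=\omega^{-D}Q\,\omega^{-D^\top}\quad(\omega>0).
\end{equation}
We call $(H,Q)$ the parameters of $x$. The mfBm is the case $H=\mathrm{diag}(H_1,\dots,H_p)$, and we then write $d_i=H_i-1/2$. In the notation of \cite{AC11}, for $H_i+H_j\ne1$,
\begin{equation}\label{Q:eq}
Q_{ij}=\sigma_i\sigma_j\Gamma(H_i+H_j+1)\Big(\rho_{ij}\sin\tfrac\pi2(H_i+H_j)+\ii\,\eta_{ij}\cos\tfrac\pi2(H_i+H_j)\Big).
\end{equation}
The existence domain of the model is $\{Q\ge0\}$ \cite[Proposition 9]{ACLP13}. We assume throughout that $x$ is \emph{nondegenerate}, meaning that $Q$ is positive definite. The cases $H_i=1/2$ and $H_i+H_j=1$ are included. We shall need the two positive definite matrices
\begin{equation}\label{Qpm:eq}
Q_\pm=e^{\pm\ii\pi D/2}\,Q\,e^{\mp\ii\pi D^\top/2}.
\end{equation}

\subsection{A matrix Gamma function and its reflection formula}

Let $\Delta$ be a real matrix whose eigenvalues have real parts in $(-1/2,1/2)$, and let $N$ be real and antisymmetric. Define
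\begin{equation}\label{g:eq}
A=\Delta^\top-\Delta-N,\qquad g(s)=(s+\Delta)^{-1}(s-N)(s-\Delta^\top)^{-1},
\end{equation}
\begin{equation}\label{F:eq}
F(s)=\lim_{n\to\infty}n!\;n^{s-A}\,g(s+n)\cdots g(s+2)\,g(s+1),\qquad
\Phi=\frac1{2\pi\ii}\oint F(s)(s+\Delta)^{-1}\dd s .
\end{equation}
The contour surrounds the spectrum of $-\Delta$ inside the strip $\mathcal S=\{|\re s|\le1/2\}$. Thus $\Phi v=F(-d)v$ whenever $\Delta v=dv$. The matrix $A$ is antisymmetric. For $\Delta=N=0$ we have $F(s)=\Gamma(s+1)$ and $\Phi=I$, and part $(iii)$ below reduces to Euler's reflection formula.

\begin{prop}\label{gamma:prop}${}$\\
$(i)$ The limit $F$ exists, and is holomorphic and invertible on a neighborhood of $\{\re s\ge-1/2\}$. It is real for real $s$, continuous in $(s,\Delta,N)$, and extends meromorphically to $\C$ by $F(s-1)=F(s)g(s)$. As $|s|\to\infty$ with $\re s\ge-1/2$,
\begin{equation}\label{stirling:eq}
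F(s)=\Gamma(s+1)\big(I+O(|s|^{-1})\big)(s+1)^{-A}.
\end{equation}
$(ii)$ The real matrices $\Phi$ and $F(0)$ have positive determinants.\\
$(iii)$ With $R=e^{-\ii\pi\Delta}\Phi^{-1}e^{-\ii\pi A}\Phi^{-\top}e^{\ii\pi\Delta^\top}$,
\begin{equation}\label{reflection:eq}
\sin\big(\pi(s+\Delta)\big)\,\Phi^{-1}F(s)F(-1-s)^\top\Phi^{-\top}\sin\big(\pi(s-\Delta^\top)\big)=\frac{\pi}{2\ii}\big(e^{-\ii\pi s}R-e^{\ii\pi s}\overline R\big).
\end{equation}
\end{prop}

\section{Innovation of a finite record}\label{rep:sec}

\subsection{The representation}

Fix $H$. Let $\mathcal P$ be the set of pairs $(M,N)$ of real $p\times p$ matrices with $M$ symmetric positive definite and $N$ antisymmetric. For such a pair take $\Delta=M^{-1}DM$, define $A,g,F,\Phi$ by (\ref{g:eq}) and (\ref{F:eq}), and set
\begin{equation}\label{map:eq}
L=M\Phi^{-1},\qquad \mathcal Q(M,N)=e^{-\ii\pi D/2}\,L\,e^{-\ii\pi A}L^\top e^{\ii\pi D^\top/2}.
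\end{equation}
Since $\ii A$ is Hermitian, $\mathcal Q(M,N)$ is Hermitian and positive definite.

The Mellin transform is written $\widehat\varphi(s)=\int_0^\infty\varphi(u)u^s\dd u$. For $\varphi$ smooth with compact support in $(0,\infty)$, the integral $\int\varphi(u)u^{-D}\dd x(u)$ is defined by integration by parts. It is extended by closure: if such functions $\varphi_n$ tend to $\varphi$ in $L^2$ and their integrals converge in mean square, the limit is the integral of $\varphi$. The proof shows that this limit does not depend on the sequence.

\begin{theo}\label{main:th}
Let $H$ be any real matrix whose eigenvalues have real parts in $(0,1)$.\\
$(i)$ The map $\mathcal Q$ is a homeomorphism from $\mathcal P$ onto the set of all positive definite Hermitian matrices.\\
$(ii)$ Let $x$ have parameters $(H,Q)$, and let $(M,N)=\mathcal Q^{-1}(Q)$. There are real matrix functions $\kappa,\lambda\in L^2(0,1)$ with
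\begin{equation}\label{kernels:eq}
\widehat\kappa(s)=\Gamma(s+2+D)^{-1}L\,F(s),\qquad
\widehat\lambda(s)=\frac1{s+1}F(s)^{-1}L^{-1}\Gamma(s+1+D)\qquad(\re s>-\tfrac12).
\end{equation}
The process
\begin{equation}\label{W:eq}
W(t)=\int_0^t\lambda(u/t)\,u^{-D}\dd x(u)
\end{equation}
is a standard Brownian motion in $\R^p$, and
\begin{equation}\label{volterra:eq}
x(t)=t^D\int_0^t\kappa(u/t)\dd W(u),\qquad t>0.
\end{equation}
For every $t$, the families $(x(u))_{0\le u\le t}$ and $(W(u))_{0\le u\le t}$ span the same Gaussian space. Hence $x$ and $W$ have the same completed filtration $(\mathcal F_t)$.\\
$(iii)$ The kernel $\kappa$ is real analytic on $(0,1)$. With $\Theta=\Delta+N$ and $\mu(u)=\int_u^1\kappa(y)\Theta^\top(y/u)^N\dd y/y$, it solves the Fuchsian system
\begin{equation}\label{ode:eq}
u(1-u)\kappa'+uD\kappa+\kappa A+\mu\Theta=0,\qquad u\mu'+\mu N+\kappa\Theta^\top=0 .
\end{equation}
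\end{theo}

The matrix $H$ may have complex eigenvalues and Jordan blocks. The admissible values of $(\rho,\eta)$ depend on $H$, whereas $\mathcal P$ does not. Nondegeneracy cannot be removed: for singular $Q$ there is no representation (\ref{volterra:eq}) with $\det\widehat\kappa\not\equiv0$ (see Section \ref{lamperti:ssec}).

The theorem solves the prediction problem for a finite record. For $T>t$, the conditional law of $x(T)$ given $\mathcal F_t$ is Gaussian, with mean and covariance
\[
T^D\int_0^t\kappa(u/T)\dd W(u)\qquad\text{and}\qquad T^H\Big(\int_{t/T}^1\kappa(u)\kappa(u)^\top\dd u\Big)T^{H^\top}.
\]

\subsection{Likelihoods, computation of $M$ and $N$}

Put $\mathcal K\varphi(t)=t^D\int_0^t\kappa(u/t)\varphi(u)\dd u$. Let $\Sigma_n$ be the covariance matrix of the vector obtained by stacking $x(t)$ for $t=k2^{-n}$, $1\le k\le2^n$. Let $X_{n,0}$ and $X_{n,1}$ be the $p2^n\times p$ matrices obtained by stacking $tI$ and $t^2I/2$ over the same grid.

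\begin{prop}\label{girsanov:prop}${}$\\
$(i)$ Let $\varphi$ be progressively measurable with $\int_0^T|\varphi|^2<\infty$ a.s., and suppose that
\[
\mathcal E=\exp\Big(\int_0^T\varphi^\top\dd W-\frac12\int_0^T|\varphi|^2\dd u\Big)
\]
has mean one. Under the probability with density $\mathcal E$, the process $x-\mathcal K\varphi$ has on $[0,T]$ the original law of $x$. The Cameron--Martin space of $x$ on $[0,T]$ is $\mathcal KL^2(0,T)$, with $\|\mathcal K\varphi\|=\|\varphi\|_{L^2}$.\\
$(ii)$ Let $H$ be diagonal. For $b\in\R^p$, the trend $tb$ is $\mathcal K\varphi(t)$ with $\varphi(u)=M^{-1}u^{-D}b$.\\
$(iii)$ Let $H$ be diagonal. The limits $J_r=\lim_nX_{n,0}^\top\Sigma_n^{-1}X_{n,r}$ exist for $r=0,1$, and $(M,N)$ is given by
\[
(M^{-2})_{ij}=(2-H_i-H_j)(J_0)_{ij},\qquad N=\big[MJ_0(I-D)-(I+\Delta)C+CD\big](MJ_0)^{-1},
\]
where $C$ is defined by $(M^{-1}C)_{ij}=(3-H_i-H_j)(J_1)_{ij}$.
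\end{prop}

Thus $\int_0^tu^{-D}M^{-1}\dd W(u)$ is the multivariate form of the fundamental martingale of \cite{NVV99}. It generates $(\mathcal F_t)$ and is the score for a linear trend. Its bracket $t^{1-H}J_0\,t^{1-H}$ is the Fisher information on $b$ contained in a record of length $t$.

\section{Prediction analysis}\label{pred:sec}

In this section $H$ is diagonal, and we condition on $\mathcal G=\sigma(x(u),u\le0)$. Define
\begin{equation}\label{B:eq}
B=\frac1{2\pi\ii}\log\big(\overline{Q}_+Q_+^{-1}\big),\qquad\Lambda=e^{\ii\pi B}Q_+ .
\end{equation}
By Theorem \ref{main:th}, $Q_+=Le^{-\ii\pi A}L^\top$, so that $B=LAL^{-1}$ and $\Lambda=LL^\top$. In particular $B$ and $\Lambda$ are real, $\Lambda$ is positive definite, and $B$ has a spectral decomposition $B=\sum_a\ii aP_a$ over distinct real numbers $a$. The projectors satisfy $\overline{P}_a=P_{-a}$ and $P_a\Lambda P_b^*=\delta_{ab}P_a\Lambda$. With $\chi_\alpha(t)=\mathbf 1_{t>0}\,t^\alpha/\Gamma(1+\alpha)$, define the real kernels
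\begin{align}
k_{ij}(t)&=\sum_a(P_a)_{ij}\,\chi_{d_i+\ii a}(t),\label{k:eq}\\
\psi_{ij}(h,u)&=-\sum_a(P_a)_{ij}\int_0^h\chi_{d_i+\ii a}(h-v)\,\chi_{-2-d_j-\ii a}(u+v)\dd v.\label{psi:eq}
\end{align}

\begin{prop}\label{infinite:prop}${}$\\
$(i)$ There is a two-sided Brownian motion $V$ with covariance $\Lambda$ such that
\begin{equation}\label{mvn:eq}
x(t)=\int_\R\big(k(t-u)-k(-u)\big)\dd V(u).
\end{equation}
For every $t$, the increments of $x$ and those of $V$ on $(-\infty,t]$ span the same Gaussian space.\\
$(ii)$ For $h>0$, with an absolutely convergent integral,
\begin{equation}\label{pred:eq}
\E[x(h)\mid\mathcal G]=\int_0^\infty\psi(h,u)\,x(-u)\dd u .
\end{equation}
$(iii)$ The weights $w_{ia}=\cosh(\pi a)(P_a\Lambda)_{ii}/Q_{ii}$ are nonnegative and sum to one over $a$. For all $h>0$,
\begin{equation}\label{gain:eq}
\frac{\mathrm{var}(x_i(h)\mid\mathcal G)}{\mathrm{var}(x_i(h)\mid x_i(u),u\le0)}=\sum_aw_{ia}\,G(H_i,a),\qquad
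G(H_i,a)=\frac{\Gamma(H_i+\frac12)^2}{\cosh(\pi a)\,|\Gamma(H_i+\frac12+\ii a)|^2}.
\end{equation}
\end{prop}

For $p=1$, (\ref{psi:eq}) gives $\psi(h,u)=\pi^{-1}\cos(\pi H)(h/u)^{H+1/2}/(u+h)$, the formula of \cite{NP00}.

We now come back to the network. Fix $h>0$. For $i\ne j$, draw an edge $j\to i$ if removing the past of $x_j$ from $\mathcal G$ changes the conditional expectation of $x_i(h)$. This is the Granger causality graph.

\begin{prop}\label{granger:prop}${}$\\
$(i)$ The graph does not depend on $h$. It contains $j\to i$ if and only if $(B^n)_{ij}\ne0$ for some $1\le n\le p-1$.\\
$(ii)$ The graph is empty if and only if $Q_+$ is real, that is, if and only if $x$ is a causal mfBm with pure power kernels.\\
$(iii)$ If $j\to i$, then some directed walk from $j$ to $i$ contains a cycle. In particular, an acyclic Granger graph is empty, and for $p=2$ the edges $1\to2$ and $2\to1$ are both present or both absent.
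\end{prop}

The sign of $\eta_{12}$ therefore does not indicate a direction of influence in the bivariate model. One-way edges do occur for $p\ge3$. Indeed, every real matrix similar to an antisymmetric one is a possible $B$, and the matrix with rows $(0,1,0)$, $(-1,0,0)$, $(1,0,0)$ gives $1\to3$ but not $3\to1$. Since (\ref{Q:eq}), (\ref{Qpm:eq}) and (\ref{B:eq}) are continuous, consistent estimators of $(H,\sigma,\rho,\eta)$, as studied in \cite{AC11,BYZ25}, give consistent estimators of $B$ and $\Lambda$.

\section{Examples}\label{ex:sec}

\subsection{Equal Hurst exponents}

If $D=dI$, then $A=-N$, the factors in (\ref{F:eq}) commute, and $F(s)=\Gamma(s+1+d)\Gamma(s+1-d)\Gamma(s+1+A)^{-1}$. Up to a constant orthogonal transformation of $W$,
\begin{equation}\label{equal:eq}
\widehat\kappa(s)=\frac{\Gamma(s+1-d)}{s+1+d}\,\Gamma(s+1+B)^{-1}\Lambda^{1/2}.
\end{equation}
For $p=1$ we have $B=0$, and this is the Mellin transform of the Molchan--Golosov kernel.

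\subsection{The bivariate case}

\begin{prop}\label{biv:prop}
Let $p=2$, $H=\mathrm{diag}(H_1,H_2)$, $\vartheta=\pi(H_2-H_1)/2$ and $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Write $A=a\Omega$ and $N=\nu\Omega$, and let $r$ be the correlation coefficient of the matrix $M^2$. Then
\[
\sinh\pi a=-\frac{\im(e^{-\ii\vartheta}Q_{12})}{\sqrt{\det Q}},\qquad
\sinh\pi\nu=\frac{\im(e^{\ii\vartheta}Q_{12})}{\sqrt{\det Q}},\qquad
\frac{(H_2-H_1)\,r}{\sqrt{1-r^2}}=a+\nu .
\]
Moreover $(M^2)_{ii}=Q_{ii}/\mathcal Q(M_0,N)_{ii}$, where $M_0=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)^{1/2}$.
\end{prop}

These formulas determine $(M,N)$ when $H_1\ne H_2$. The eigenvalues of $B$ are $\pm\ii a$, so the ratio (\ref{gain:eq}) equals $G(H_i,a)$. By the product formula for the Gamma function,
\[
G(H_i,a)=\prod_{n\ge0}\frac{1+a^2/(n+\frac12+H_i)^2}{1+a^2/(n+\frac12)^2},
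\]
which decreases from $1$ to $0$ as $|a|$ goes from $0$ to $\infty$.

In the time-reversible case $Q_{12}$ is real. Joint prediction is then strictly better exactly when $\rho_{12}\ne0$ and $H_1\ne H_2$, which quantifies the effect found in \cite{BYZ25}. Take for instance $H_1=0.1$, $H_2=0.4$ and $\sigma_1=\sigma_2=1$, so that $\det Q=\pi(0.64-\rho_{12}^2)/8$. For $\rho_{12}=0.7$ we get $a\approx0.238$, and the two ratios are about $0.94$ and $0.86$. Both tend to $0$ as $\rho_{12}$ approaches its maximal value $0.8$.

\section{Proofs}\label{proofs:sec}

\subsection{Proof of Proposition \ref{gamma:prop}}

$(i)$ Since $A$ is real antisymmetric, $\|z^{\pm A}\|\le e^{\pi\|A\|/2}$ for $\re z>0$. For small $\varepsilon>0$, the matrix $zg(z)$ is holomorphic and invertible on $\re z\ge1/2-\varepsilon$, and $zg(z)=I+A/z+O(|z|^{-2})$. Hence, for $\re s\ge-1/2-\varepsilon$ and $n\ge1$,
\[
U_n(s):=(s+n+1)^{-A}\,(s+n)g(s+n)\,(s+n)^{A}=I+O(|s+n|^{-2}),
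\]
locally uniformly in $(\Delta,N)$, and each $U_n(s)$ is invertible. We have $\sum_{n\ge1}|s+n|^{-2}=O((1+|s|)^{-1})$. The products $U_n\cdots U_1$ and their inverses therefore converge locally uniformly, and the limit is $I+O(|s|^{-1})$ at infinity. By telescoping,
\[
n!\,n^{s-A}g(s+n)\cdots g(s+1)=\frac{n!\,n^s}{(s+1)\cdots(s+n)}\Big(\frac{s+n+1}{n}\Big)^{A}U_n(s)\cdots U_1(s)\,(s+1)^{-A}.
\]
The scalar factor tends to $\Gamma(s+1)$. This proves convergence, continuity, invertibility and (\ref{stirling:eq}). Reality and the recursion are read from (\ref{F:eq}).

\medskip
$(ii)$ Put $Y(s)=F(s)(s+\Delta)^{-1}$. We first show that
\begin{equation}\label{division:eq}
Y(s)-\Phi(s+\Delta)^{-1}\quad\text{is holomorphic on }\mathcal S .
\end{equation}
For $s$ outside the contour, the resolvent identity gives
\[
\Phi(s+\Delta)^{-1}=\frac1{2\pi\ii}\oint F(z)\frac{(z+\Delta)^{-1}-(s+\Delta)^{-1}}{s-z}\dd z=\frac1{2\pi\ii}\oint\frac{Y(z)}{s-z}\dd z .
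\]
The last integral is the sum of the principal parts of $Y$ in $\mathcal S$, which proves (\ref{division:eq}).

Let $\Pi(s)=F(s)F(-1-s)^\top$. As $N$ is antisymmetric, $g(-s)^\top=-g(s)$. From $F(-1-s)=F(-s)g(-s)$ we get
\begin{equation}\label{Pi:eq}
\Pi(s)=-F(s)g(s)F(-s)^\top=Y(s)(s-N)Y(-s)^\top .
\end{equation}
The middle expression equals $-\Pi(s-1)$, so $\Pi$ is antiperiodic. When $\im s\to\pm\infty$ in $\mathcal S$, we have $\log(1+s)-\log(1-s)\to\pm\ii\pi$. Using (\ref{stirling:eq}), $sg(s)\to I$ and $\Gamma(1+s)\Gamma(1-s)=\pi s/\sin\pi s$, we obtain
\begin{equation}\label{Piinf:eq}
\sin(\pi s)\,\Pi(s)\longrightarrow-\pi e^{\mp\ii\pi A}\qquad(\im s\to\pm\infty,\ s\in\mathcal S).
\end{equation}

Suppose that $c^\top\Phi=0$ for some real $c\ne0$. By (\ref{division:eq}), $c^\top Y$ is holomorphic on $\mathcal S$, and by (\ref{Pi:eq}) so is $c^\top\Pi c$. Being antiperiodic, this function is entire. By (\ref{Piinf:eq}) it is bounded and tends to $0$ at $\pm\ii\infty$, so it vanishes by Liouville's theorem. But $c^\top\Pi(-1/2)c=|F(-1/2)^\top c|^2>0$. Hence $\Phi$ is invertible. Along the path $(\tau\Delta,\tau N)$, $0\le\tau\le1$, the determinants of $\Phi$ and $F(0)$ are continuous and nonzero, and they equal $1$ at $\tau=0$. So they are positive.

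\medskip
$(iii)$ By (\ref{division:eq}), $Y_1(s)=\sin(\pi(s+\Delta))\Phi^{-1}Y(s)$ is holomorphic on $\mathcal S$. By (\ref{Pi:eq}), the left side of (\ref{reflection:eq}) is
\begin{equation}\label{Z:eq}
Z(s)=-Y_1(s)(s-N)Y_1(-s)^\top .
\end{equation}
It is holomorphic on $\mathcal S$ and antiperiodic, hence entire. It is $O(e^{\pi|\im s|})$ by (\ref{Piinf:eq}). Expanding $e^{\ii\pi s}Z(s)$ in a Laurent series in $e^{2\pi\ii s}$ gives $Z(s)=Z_1e^{-\ii\pi s}+Z_2e^{\ii\pi s}$ with constant matrices. For any matrix $X$, $e^{\ii\pi s}\sin(\pi(s+X))\to\frac\ii2e^{-\ii\pi X}$ as $\im s\to+\infty$. Together with (\ref{Piinf:eq}) this gives $Z_1=\pi R/(2\ii)$. Finally $Z_2=\overline{Z}_1$, because $Z$ is real on $\R$. \qed

\subsection{The Lamperti transform}\label{lamperti:ssec}

\begin{lem}\label{lamperti:lem}
Let $x$ have parameters $(H,Q)$ with $Q\ge0$, and let $y(\tau)=e^{-\tau H}x(e^\tau)$. Then $\E[y(\tau)y(\tau')^\top]=\frac1{2\pi}\int e^{\ii\theta(\tau-\tau')}f(\theta)\dd\theta$, where
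\begin{equation}\label{f:eq}
f(\theta)=\frac1{2\pi}\Gamma(-H-\ii\theta)\big(e^{\pi\theta}Q_-+e^{-\pi\theta}\overline{Q}_-\big)\Gamma(-H-\ii\theta)^* .
\end{equation}
If $Q=\mathcal Q(M,N)$, then $Q_-=MRM$ and $f(\theta)=\widehat\kappa(s)\widehat\kappa(s)^*$ at $s=-1/2+\ii\theta$, where $\widehat\kappa$ denotes the expression in (\ref{kernels:eq}).
\end{lem}

\begin{proof}
Put $\phi(v)=(e^{\ii e^v}-1)e^{-vH}$, which decays exponentially at both ends of $\R$. With $\omega=e^v$, the positive frequencies in (\ref{cov:eq}) contribute $\frac1{2\pi}\int\phi(\tau+v)Q\phi(\tau'+v)^*\dd v$ to the covariance of $y$. The negative frequencies contribute the complex conjugate. For $0<\re z<1$ we have $\int_0^\infty(e^{\ii u}-1)u^{-z-1}\dd u=\Gamma(-z)e^{-\ii\pi z/2}$. Hence
\[
\int_\R\phi(v)e^{-\ii\theta v}\dd v=\Gamma(-H-\ii\theta)\,e^{-\ii\pi H/2}e^{\pi\theta/2},
\]
and Plancherel's formula gives (\ref{f:eq}).

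Now let $Q=\mathcal Q(M,N)$. Since $DM=M\Delta$, (\ref{Qpm:eq}) and (\ref{map:eq}) give $Q_-=MRM$. At $s=-1/2+\ii\theta$ we have $F(-1-s)^\top=F(s)^*$. Multiplying (\ref{reflection:eq}) by $M$ on both sides, we get
\[
\sin\big(\pi(s+D)\big)\,LF(s)F(s)^*L^\top\,\sin\big(\pi(s+D)\big)^*=\frac\pi2\big(e^{\pi\theta}Q_-+e^{-\pi\theta}\overline{Q}_-\big).
\]
Euler's formula gives $\Gamma(-H-\ii\theta)=\pi\,\Gamma(s+2+D)^{-1}\sin(\pi(s+D))^{-1}$. Substituting both identities in (\ref{f:eq}) yields $f=\widehat\kappa\widehat\kappa^*$.
\end{proof}

Formula (\ref{f:eq}) also justifies two remarks made earlier. If $Q$ is singular, the middle factor has determinant $O(e^{\pi(p-2)|\theta|})$, so $\det f$ decays exponentially by Stirling's formula. Then $\int\log\det f(\theta)\,(1+\theta^2)^{-1}\dd\theta=-\infty$, which excludes a factor in the Hardy space with nonzero determinant.

Next, suppose that two scalar kernels (\ref{equal:eq}) with $d_1\ne d_2$, driven by correlated Brownian motions, gave a mfBm. Comparing the cross-spectrum with (\ref{f:eq}), the function
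\[
\frac{\Gamma(s+1-d_1)\Gamma(-s-d_2)}{\Gamma(s+1-d_2)\Gamma(-s-d_1)}\,\sin\pi s
\]
would be entire. But it has a pole at $d_1-1$ if $d_1\ne0$, and at $-d_2$ if $d_2\ne0$.

\subsection{Proof of Theorem \ref{main:th}}

$(i)$ Both $\mathcal P$ and the cone of positive definite Hermitian matrices are open convex subsets of real vector spaces of dimension $p^2$. The map $\mathcal Q$ is continuous by Proposition \ref{gamma:prop}. We show that it is injective and proper. It is then an open map by invariance of domain, and its image is closed. As the cone is connected, $\mathcal Q$ is a homeomorphism onto it.

\medskip
\emph{Injectivity.} Suppose $\mathcal Q(M,N)=\mathcal Q(\tilde M,\tilde N)$, and mark with a tilde the objects attached to the second pair. Let $O(s)=(LF(s))^{-1}\tilde L\tilde F(s)$. By Proposition \ref{gamma:prop} $(i)$, $O$ and $O^{-1}$ are holomorphic and bounded on $\re s\ge-1/2$. By Lemma \ref{lamperti:lem}, $O$ is unitary on the boundary line. Setting $O(s)=(O(-1-\bar s)^*)^{-1}$ on the other half-plane extends it to a bounded entire function. So $O$ is a constant matrix, real and orthogonal.

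By (\ref{division:eq}) and $L\Phi=M$, the function $LF(s)M^{-1}(s+D)^{-1}-(s+D)^{-1}$ is holomorphic on $\mathcal S$. The same holds for the second pair. Subtracting, we find that
\[
LF(s)\,\big(M^{-1}-O\tilde M^{-1}\big)(s+D)^{-1}
\]
is holomorphic on $\mathcal S$. Since $LF$ is invertible there, the rational function $(M^{-1}-O\tilde M^{-1})(s+D)^{-1}$ has no pole. It vanishes at infinity, so it is zero and $\tilde M=MO$. Uniqueness of the polar decomposition gives $O=I$ and $\tilde M=M$. Then $g(s)=(LF(s))^{-1}LF(s-1)=\tilde g(s)$, whence $N=\tilde N$.

\medskip
\emph{Properness.} Let $Q=\mathcal Q(M,N)$ range over a compact subset of the cone. Then $Q_\pm$ and their inverses are bounded. We bound $A$, $N$, $\Delta$ and $M^{\pm1}$ in turn.

First, $\overline{Q}_+Q_+^{-1}=Le^{2\pi\ii A}L^{-1}$, so the eigenvalues of $A$ are bounded. Next, let $\ii\nu$ be an eigenvalue of $N$. Since $Y_1$ is holomorphic at $\pm\ii\nu$, (\ref{Z:eq}) gives $\det Z(\ii\nu)=0$. By (\ref{reflection:eq}) and $Q_-=MRM$,
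\begin{equation}\label{nu:eq}
\det\big(e^{\pi\nu}Q_--e^{-\pi\nu}\overline{Q}_-\big)=0 .
\end{equation}
Thus $e^{2\pi\nu}$ is an eigenvalue of $\overline{Q}_-Q_-^{-1}$, and $\nu$ is bounded. The matrices $A$ and $N$ are normal, so they are bounded. Since $\Delta^\top-\Delta=A+N$ and $\Delta$ is similar to $D$, the Frobenius norm satisfies
\[
\|\Delta\|_F^2=\mathrm{tr}\,\Delta^2+\tfrac12\|\Delta^\top-\Delta\|_F^2=\mathrm{tr}\,D^2+\tfrac12\|A+N\|_F^2 .
\]
So $(\Delta,N)$ stays in a compact set of pairs in which $\Delta$ has the same characteristic polynomial as $D$. Proposition \ref{gamma:prop} applies to all these pairs. Therefore the positive definite matrix $\Phi^{-1}e^{-\ii\pi A}\Phi^{-\top}$ and its inverse are bounded. From $Q_+=M(\Phi^{-1}e^{-\ii\pi A}\Phi^{-\top})M$ we conclude that $M$ and $M^{-1}$ are bounded. Hence $(M,N)$ stays in a compact subset of $\mathcal P$.

\bigskip
$(ii)$ Choose $\delta<1/2$ such that the spectrum of $D$ lies in $|\re z|<\delta$. Put
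\[
v(s)=\Gamma(s+1+D)^{-1}LF(s).
\]
By Stirling's formula, $\Gamma(s+1)/\Gamma(s+1+z)$ and its reciprocal are $O((1+|s|)^\delta)$ on $\re s\ge-1/2$, uniformly for $z$ in compact subsets of $|\re z|\le\delta$. Cauchy's formula in $z$ and (\ref{stirling:eq}) then give
\begin{equation}\label{v:eq}
\|v(s)\|+\|v(s)^{-1}\|\le c\,(1+|s|)^\delta,\qquad\re s\ge-1/2 .
\end{equation}
The two functions in (\ref{kernels:eq}) are $(s+1+D)^{-1}v(s)$ and $(s+1)^{-1}v(s)^{-1}$. They are $O((1+|s|)^{\delta-1})$, so they belong to the Hardy space $H^2$ of the half-plane. By the Paley--Wiener theorem they are the Mellin transforms of functions $\kappa,\lambda\in L^2(0,1)$. These functions are real because their transforms are real on the real axis.

Take a standard Brownian motion $W$ and \emph{define} $x$ by (\ref{volterra:eq}). Its Lamperti transform is a moving average of white noise with kernel $\mathbf 1_{\tau>0}\,e^{-\tau/2}\kappa(e^{-\tau})$. The transfer function of this kernel is $\widehat\kappa(-1/2+\ii\theta)$. By Lemma \ref{lamperti:lem}, $x$ has the covariance (\ref{cov:eq}) on $[0,\infty)$.

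We now recover $W$ from $x$. Let $\varphi$ be smooth with compact support in $(0,\infty)$. By Fubini's theorem,
\[
\int\varphi(t)t^{-D}\dd x(t)=\int\varphi^\sharp(u)\dd W(u),\qquad
\varphi^\sharp(u)=-\int_u^\infty\big(\varphi'(t)-\varphi(t)D/t\big)\kappa(u/t)\dd t .
\]
An integration by parts shows that the Mellin transform of $\varphi^\sharp$ is $\widehat\varphi(s)(s+1+D)\widehat\kappa(s)=\widehat\varphi(s)v(s)$. By Plancherel's formula on $\re s=-1/2$, this relation passes to the closure, so the extended integral is well defined.

For $\varphi=\lambda(\cdot/t)$ we have $\widehat\varphi v=t^{s+1}/(s+1)$, which is the transform of $\mathbf 1_{[0,t]}$. It therefore suffices to approximate $\lambda(\cdot/t)$ by smooth functions with compact support in $(0,t)$, in the norm
\[
\|\varphi\|_{L^2}+\|\widehat\varphi v\|_{L^2(\re s=-1/2)}.
\]
By scaling we may take $t=1$. Let $\zeta_\varepsilon$ be a smooth probability density with compact support in $(1-\varepsilon,1)$, and put $\lambda_\varepsilon(u)=\int\lambda(u/y)\zeta_\varepsilon(y)\dd y/y$. Then $\widehat\lambda_\varepsilon=\widehat\zeta_\varepsilon\widehat\lambda$, and $\lambda_\varepsilon\to\lambda$ in this norm by dominated convergence. The function $\lambda_\varepsilon$ is smooth, vanishes on a neighborhood of $[1,\infty)$, and satisfies $u\lambda_\varepsilon'\in L^2$. Multiplying it by dilates of a fixed smooth cutoff that vanishes near $0$ approximates it in the norm $\|\varphi\|_{L^2}+\|u\varphi'\|_{L^2}$. By (\ref{v:eq}) this norm dominates the previous one.

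This proves (\ref{W:eq}), and shows that $W(t)$ lies in the closed span of $x(u)$, $0\le u\le t$. The reverse inclusion is (\ref{volterra:eq}). All these assertions concern mean square limits of linear combinations of the values of $x$. They therefore hold for every process with the same law.

\bigskip
$(iii)$ Writing $s-\Delta^\top=(s-N)-\Theta^\top$ and $s+\Delta=(s-N)+\Theta$ gives $g(s)^{-1}=s-A-\Theta^\top(s-N)^{-1}\Theta$. The recursions for $F$ and $\Gamma$ then give
\[
\widehat\kappa(s)\big(s+1-A-\Theta^\top(s+1-N)^{-1}\Theta\big)=(s+2+D)\,\widehat\kappa(s+1).
\]
By Fubini's theorem, $\widehat\mu(s)=\widehat\kappa(s)\Theta^\top(s+1-N)^{-1}$. In the sense of distributions on $(0,\infty)$, the functions $(s+1)\widehat\kappa(s)$, $\widehat\kappa(s+1)$ and $(s+2)\widehat\kappa(s+1)$ are the transforms of $-u\kappa'$, $u\kappa$ and $-u^2\kappa'$. This gives the first equation in (\ref{ode:eq}). The second follows by differentiating $\mu$. The system has no singular point in $(0,1)$, so its distributional solutions are analytic there. \qed

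\subsection{Proof of Proposition \ref{girsanov:prop}}

$(i)$ By Girsanov's theorem, $W-\int_0^\cdot\varphi$ is a Brownian motion under the new probability. Inserting it in (\ref{volterra:eq}) gives $x-\mathcal K\varphi$. By Theorem \ref{main:th}, the Gaussian space of $x$ on $[0,T]$ consists of all the variables $\xi=\int_0^T\varphi^\top\dd W$ with deterministic $\varphi\in L^2$. Since $\E[x(t)\xi]=\mathcal K\varphi(t)$, this identifies the Cameron--Martin space.

\medskip
$(ii)$ Let $(e_j)$ be the canonical basis. The vector $M^{-1}e_j$ is an eigenvector of $\Delta$ with eigenvalue $d_j$. Hence $LF(-d_j)M^{-1}e_j=L\Phi M^{-1}e_j=e_j$. For $s>-1/2$ and $c\in\R^p$ we have $\mathcal K(u^sc)=t^{s+1+D}\Gamma(s+2+D)^{-1}LF(s)c$. Taking $s=-d_j$ shows that $\varphi_0(u)=M^{-1}u^{-D}$ satisfies $\mathcal K\varphi_0=tI$.

\medskip
$(iii)$ Define for the moment $C$ by $Ce_j=g(1-d_j)M^{-1}e_j$. The recursion for $F$ gives $LF(1-d_j)Ce_j=e_j$. So $\varphi_1(u)=Cu^{1-D}$ satisfies $\mathcal K\varphi_1=t^2I/2$.

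Let $\mathcal K_n$ be $\mathcal K$ acting on $L^2(0,1)$, followed by restriction to the grid. Then $\Sigma_n=\mathcal K_n\mathcal K_n^*$ and $X_{n,r}=\mathcal K_n\varphi_r$. The matrix $\Sigma_n$ is invertible by (\ref{cov:eq}), since $Q>0$. The operators $\mathcal K_n^*\Sigma_n^{-1}\mathcal K_n$ are increasing orthogonal projections. By Theorem \ref{main:th} $(ii)$ and the mean square continuity of $x$, they converge strongly to the identity. Hence $J_r=\int_0^1\varphi_0^\top\varphi_r\dd u$. Integrating the powers of $u$ gives the stated formulas for $M^{-2}$ and $M^{-1}C$, and $J_0$ is positive definite.

Finally, $\Delta^\top=MDM^{-1}$ gives $(1-d_j-\Delta^\top)^{-1}M^{-1}e_j=MJ_0e_j$. The definition of $C$ thus reads
\[
(1-d_j+\Delta)Ce_j=(1-d_j-N)MJ_0e_j,\qquad j=1,\dots,p,
\]
which is the formula for $N$. \qed

\subsection{Proof of Proposition \ref{infinite:prop}}

The Laplace transform of $k$ is $T(s)/s$, where $T(s)=s^{-D}s^{-B}$. We have $\Lambda B^\top=-B\Lambda$ and $e^{-\ii\pi B}\Lambda=Q_+$. So for $\omega>0$,
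\[
T(\ii\omega)\Lambda T(\ii\omega)^*=\omega^{-D}e^{-\ii\pi D/2}Q_+e^{\ii\pi D^\top/2}\omega^{-D^\top}=S(\omega),
\]
and the case $\omega<0$ follows by conjugation. As before, we may start from $V$ and define $x$ by (\ref{mvn:eq}). The kernel there is square integrable. Its integral against $e^{su}$, for $s=\ii\omega$, is $(e^{st}-1)T(s)/s$. Hence $x$ has the covariance (\ref{cov:eq}).

Define the \emph{symbol} of a Wiener integral $\int\varphi\dd V$ as $m(\omega)=(\int e^{su}\varphi(u)\dd u)\,T(s)^{-1}$, with $s=\ii\omega$. The covariance of the integral is $\frac1{2\pi}\int mSm^*\dd\omega$. The symbol of $x(t)$ is $(e^{st}-1)I/s$. The symbol of $\epsilon(h)=\int_0^hk(h-u)\dd V(u)$ has entries
\begin{equation}\label{symbol:eq}
m_{ij}=e^{sh}\sum_a(P_a)_{ij}\,\gamma_{d_i+\ii a}(s)\,s^{d_j+\ii a},\qquad\gamma_\alpha(s)=\int_0^h\chi_\alpha(t)e^{-st}\dd t .
\end{equation}
Expanding $e^{-st}$ shows that $\gamma_\alpha(s)$ extends to an entire function of $(\alpha,s)$, with $\gamma_{-1}=1$ and $\gamma_\alpha(0)=h^{\alpha+1}/\Gamma(\alpha+2)$.

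\medskip
We begin with $(ii)$. For $\re\alpha>-1$, put $\psi_{\alpha,\beta}(u)=-\int_0^h\chi_\alpha(h-v)\chi_{-2-\beta}(u+v)\dd v$. Assume first that $\re\beta<-1$ and $\re s>0$. The convolution $(\chi_\alpha\mathbf 1_{[0,h]})*\chi_{-2-\beta}$ equals $\chi_{\alpha-\beta-1}$ on $[0,h]$, and equals $-\psi_{\alpha,\beta}(u)$ at $h+u$. Its Laplace transform is $\gamma_\alpha(s)s^{1+\beta}$. Therefore
\[
\int_0^\infty\psi_{\alpha,\beta}(u)e^{-su}\dd u=q(s):=e^{sh}\big(\gamma_{\alpha-\beta-1}(s)-s^{1+\beta}\gamma_\alpha(s)\big).
\]
For $\re s,\re s'>0$, the identity $\int\psi_{\alpha,\beta}(u)(e^{-su}-e^{-s'u})\dd u=q(s)-q(s')$ extends analytically in $\beta$ to $\re\beta<1$. When $|\re\beta|<1/2$,
\begin{equation}\label{psibound:eq}
|\psi_{\alpha,\beta}(u)|\le c\min\big(u^{-1-\re\beta},\,u^{-2-\re\beta}\big).
\end{equation}
By dominated convergence we may then let $s\to\ii\omega$ and $s'\to0$, and $q(s')\to\gamma_{\alpha-\beta-1}(0)$.

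Take $\alpha=d_i+\ii a$ and $\beta=d_j+\ii a$, multiply by $(P_a)_{ij}$, and sum over $a$. The difference $\alpha-\beta$ does not depend on $a$, and $\sum_a(P_a)_{ij}=\delta_{ij}$. We obtain
\[
\int_0^\infty\psi_{ij}(h,u)\frac{e^{-su}-1}s\dd u=\delta_{ij}\frac{e^{sh}-1}s-m_{ij},\qquad s=\ii\omega .
\]
By (\ref{psibound:eq}), $\int|\psi_{ij}(h,u)|u^{H_j}\dd u<\infty$. So the integral in (\ref{pred:eq}) converges absolutely, both almost surely and in mean square. The last display says that it equals $x(h)-\epsilon(h)$. Since $\epsilon(h)$ is independent of $\mathcal G$, this proves $(ii)$.

\medskip
$(i)$ By stationarity it suffices to compare the two Gaussian spaces at $t=0$. The space of $x$ is contained in that of $V$ by (\ref{mvn:eq}). By the identity just proved, shifted in time, it contains $\int_t^{t'}k(t'-u)\dd V(u)$ for all $t<t'\le0$. Suppose that $\int_{-\infty}^0\varphi^\top\Lambda^{-1}\dd V$ is orthogonal to it. Then $\int_t^{t'}k(t'-u)\varphi(u)\dd u=0$. Differentiating in $t$, we get $k(t'-t)\varphi(t)=0$ for almost every $t<0$ and all rational $t'\in(t,0)$. As $k$ is analytic on $(0,\infty)$, $k(\cdot)\varphi(t)$ vanishes identically. Its Laplace transform is $T(s)\varphi(t)/s$ with $T(s)$ invertible, so $\varphi=0$ almost everywhere.

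\medskip
$(iii)$ From $P_a\Lambda P_b^*=\delta_{ab}P_a\Lambda$ we get $(P_a\Lambda)_{ii}\ge0$ and
\[
\mathrm{var}\,\epsilon_i(h)=\frac{h^{2H_i}}{2H_i}\sum_a\frac{(P_a\Lambda)_{ii}}{|\Gamma(H_i+\frac12+\ii a)|^2}.
\]
Applied to $x_i$ alone, this gives the variance $h^{2H_i}Q_{ii}/(2H_i\Gamma(H_i+\frac12)^2)$. Finally $(P_{-a}\Lambda)_{ii}=(P_a\Lambda)_{ii}$, so
\[
Q_{ii}=(e^{-\ii\pi B}\Lambda)_{ii}=\sum_a\cosh(\pi a)(P_a\Lambda)_{ii}.
\]
The weights therefore sum to one, and (\ref{gain:eq}) follows. \qed

\subsection{Proof of Proposition \ref{granger:prop}}

$(i)$ The projectors $P_a$ and the powers $I,B,\dots,B^{p-1}$ span the same space of matrices. We must therefore show that the edge $j\to i$ is absent exactly when $(P_a)_{ij}=0$ for all $a$. If these entries vanish, then $\psi_{ij}=0$, and the edge is absent by (\ref{pred:eq}).

Conversely, suppose the edge is absent. Since $Q>0$ and $D$ is diagonal, the variance of a scalar variable with symbol $(m_1,\dots,m_p)$ is comparable to $\sum_l\int|m_l|^2|\omega|^{-2d_l}\dd\omega$. So any variable in the closed span of the components other than $x_j$ has $m_j=0$. Apply this to the predictor $x_i(h)-\epsilon_i(h)$. By (\ref{symbol:eq}),
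\[
\sum_a(P_a)_{ij}\,\gamma_{d_i+\ii a}(\ii\omega)\,e^{-\pi a/2}\omega^{\ii a}=0,\qquad\omega>0 .
\]
Hence $\sum_a(P_a)_{ij}\gamma_{d_i+\ii a}(0)e^{-\pi a/2}e^{\ii a\tau}\to0$ as $\tau\to-\infty$. A trigonometric polynomial that tends to zero has zero coefficients. As $\gamma_{d_i+\ii a}(0)\ne0$, all the $(P_a)_{ij}$ vanish.

\medskip
$(ii)$ By $(i)$, the graph is empty if and only if $B$ is diagonal. A real diagonal matrix with imaginary spectrum is zero, and $B=0$ means that $Q_+$ is real. In that case $k(t)=t^D\Gamma(1+D)^{-1}$ is the pure power kernel. Conversely, this kernel driven by a Brownian motion with covariance $\Lambda$ gives $Q_+=\Lambda$, which is real.

\medskip
$(iii)$ Let $\mathcal V_1$ be the set of vertices reachable from $j$, and let $\mathcal V_2\subset\mathcal V_1$ consist of those from which $i$ is not reachable. Each vertex counts as reachable from itself. The coordinate subspaces indexed by $\mathcal V_1$ and $\mathcal V_2$ are invariant under $B$. The map induced on their quotient is the principal submatrix $B_0$ of $B$ indexed by $\mathcal V=\mathcal V_1\setminus\mathcal V_2$. So $B_0$ is diagonalizable over $\C$ with imaginary spectrum, and $(B_0^n)_{ij}=(B^n)_{ij}$.

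If the graph had no cycle inside $\mathcal V$, then $B_0$ would be triangular after a permutation. Its eigenvalues would be real, hence zero, and so $B_0=0$. This contradicts $j\to i$. Every vertex of $\mathcal V$ lies on a walk from $j$ to $i$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{biv:prop}}

We use $X\Omega X^\top=(\det X)\Omega$ and $\det Q_\pm=\det Q$. We have $e^{-\ii\pi A}=\cosh\pi a-\ii\Omega\sinh\pi a$. So $Q_+=Le^{-\ii\pi A}L^\top$ gives $\im(Q_+)_{12}=-\sinh(\pi a)\det L$ and $\det Q=(\det L)^2$. Here $\det L>0$ by Proposition \ref{gamma:prop} $(ii)$. Since $(Q_\pm)_{12}=e^{\mp\ii\vartheta}Q_{12}$, the first formula follows.

Expanding (\ref{nu:eq}) gives $\sinh^2(\pi\nu)\det Q=(\im(Q_-)_{12})^2$. To fix the sign, take $s=0$ in (\ref{reflection:eq}) and (\ref{Z:eq}):
\[
\pi\im(Q_-)_{12}=\nu\det M\det Y_1(0),\qquad\det Y_1(0)=\frac{\det F(0)}{\det\Phi}\prod_{j=1}^2\frac{\sin\pi d_j}{d_j}>0,
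\]
where a factor with $d_j=0$ is read as $\pi$. This gives the second formula. The third is
\[
(a+\nu)\Omega=\Delta^\top-\Delta=M^{-1}(M^2D-DM^2)M^{-1}=(H_2-H_1)\frac{(M^2)_{12}}{\det M}\,\Omega .
\]
Finally, let $K=\mathrm{diag}((M^2)_{ii}^{-1/2})$. The process $Kx$ has parameters $(H,KQK)$, and by the second formula it has the same $\nu$. By Proposition \ref{girsanov:prop} $(iii)$, its matrix $M^2$ is $KM^2K=M_0^2$. Hence $KQK=\mathcal Q(M_0,N)$, and the diagonal entries give the last assertion. \qed

\end{document}
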